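\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Memory--Regret Trade-off of Distributed Dynamic Associative Memory via Delay Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
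\maketitle

\begin{abstract}
In distributed dynamic associative memory (DDAM), an agent memorizes the data of several sources whose gradients reach it with different delays. Wang, Zecchin, and Simeone proposed the protocol DDAM-TOGD, which keeps one matrix per agent, and bounded its regret from above. We determine how far a better update rule can reduce this regret when the agent may store $K$ matrices. We consider all deterministic rules that combine stored matrices and incoming gradients linearly, with arbitrary history-dependent coefficients. For every choice of weights and delays, in high dimension and over long horizons $T$, the minimax dynamic regret is $\Psi_K\sqrt{TB(B+P)}$ up to a factor polynomial in $K$. Here $B$ is the diameter of the domain, $P$ is the path-length, and $\Psi_K$ is the cost of the best $K$-point quantization of the delays. It follows that DDAM-TOGD, suitably tuned, is optimal up to an absolute constant among rules with one matrix, and that each further matrix can reduce the regret by a power of the delay. With delays below $H$, the worst-case price of storing a fixed number $K$ of matrices is $\Theta(H^{1/(4K)})$. To make this price constant, $\mathcal{O}(\log H)$ matrices suffice and $\Omega(\log H/\log\log H)$ are necessary.
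\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

A linear associative memory (AM) compresses a stream of key--value pairs into a matrix of fixed size. In the \emph{distributed dynamic associative memory} (DDAM) problem of Wang, Zecchin, and Simeone \cite{wzs,wzs0}, each agent of a network uses such a matrix to memorize a weighted mixture of streams observed at other nodes. Their protocol, DDAM-TOGD, collects gradients over a routing tree and applies each one as it arrives.

In this problem, a single cost is revealed in parts, over a range of delays. The agent learns about its own data at once, and about a remote source much later. To serve the nearby source, the memory should move quickly. To serve the remote source, it should not move far while a gradient is in transit. These requirements conflict when many quick moves point in the same direction. An agent can prevent this if it remembers where its memory has recently been, but that takes additional matrices.

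Since a small state is the main attraction of linear AMs, we ask how much regret an agent must incur when it can store only $K$ matrices. The case $K=1$ measures the room for improvement at the storage cost of DDAM-TOGD, and larger $K$ measures what more storage can buy.

\subsection{State of the Art}

\noindent\textbf{Online convex optimization (OCO) with delays:}
With a common delay $\tau$, the optimal static regret is of order $\sqrt{(1+\tau)T}$ \cite{wo}. Early reductions run up to $1+\tau$ copies of a learner \cite{wo,joulani}, but one copy of online gradient descent (OGD) attains the same order \cite{qk}. Wan \emph{et al.} \cite{wan} obtained matching bounds for the dynamic regret, and Qiu \emph{et al.} \cite{qiu} obtained parameter-free guarantees. Weighted combinations of differently delayed gradients appear in stochastic optimization \cite{ad}, and multi-agent models with delays are studied in \cite{hsieh,qza}. The lower bounds in this literature place no limit on storage. For a common delay and a known path-length, such a limit would change only the constant.

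\noindent\textbf{Learning with limited memory:}
Lower bounds on the number of stored bits are known for convex optimization \cite{marsden} and for prediction with experts \cite{srinivas}. They concern the dimension or the number of experts rather than delays. The closest line of work is that of Ryabchenko, Attias, and Roy \cite{rar1,rar2}, where a learner can track only a limited number of pending rounds and loses the feedback of the others. In our setting, all feedback is delivered. Linear-span models and resisting adversaries are classical \cite{ny,nesterov}, and span methods have recently been used for lower bounds in projection-free online learning \cite{weibel}. Arjevani \emph{et al.} \cite{ass} analyze offline methods that keep a fixed number of iterates and use stationary coefficients.

\noindent\textbf{Memories with several timescales:}
Coupling a fast variable to slower ones is the basis of the synaptic model of Benna and Fusi \cite{bf}. A quadratic pull toward a moving average of the iterates is used in elastic averaging \cite{easgd} and in smoothed proximal methods \cite{zl}. Our upper bound borrows this device.

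To our knowledge, no earlier result shows that delays force an online learner to store several vectors, or quantifies the value of each one.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{Lower bound for every memory size:} For all weights, all delays, and all $K$, we prove a regret lower bound in terms of a $K$-point quantization cost $\Psi_K$ (Theorem~\ref{th:lower}). This is the main result. The coefficients of the update rule may depend on the entire history, and linear-attention or DeltaNet costs suffice.

\item \textbf{Matching protocol:} Adding $K-1$ moving averages to DDAM-TOGD attains the lower bound up to a factor that depends only on $K$, with no extra communication (Theorem~\ref{th:upper}).

\item \textbf{Limits of DDAM-TOGD:} With a retuned learning rate, DDAM-TOGD is optimal up to an absolute constant among rules with one matrix. A second matrix can reduce the regret by the fourth root of the largest delay.

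\item \textbf{Memory hierarchy:} For every $K$, we give a path network on which $K+1$ matrices outperform $K$ matrices by a factor of order $H^{1/(4K)}$, where $H-1$ is the largest delay. This exponent is the largest possible.
\end{itemize}

\subsection{Organization and Notation}

Sec.~\ref{sec:problem} states the problem, and Sec.~\ref{sec:conv} gives two benchmarks. Sec.~\ref{sec:main} presents the protocol and the main results. Sec.~\ref{sec:analysis} proves the lower bound, with supporting proofs in the appendices. Sec.~\ref{sec:ex} contains examples, and Sec.~\ref{sec:concl} concludes.

We identify matrices with vectors in $\mathbb{R}^d$ through the Frobenius inner product. We write $\Pi_V$ for the Euclidean projection onto a subspace or convex set $V$. Table~\ref{tab:not} lists the main symbols.

\begin{table}[t]
\centering
\caption{Main Symbols}\label{tab:not}
\begin{tabular}{ll}
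\hline
\textbf{Symbol} & \textbf{Description}\\ \hline\hline
$\mathcal{W}$, $w_m$, $G_m$ & Sources, logical weights, and gradient bounds\\
$a_m=w_mG_m$, $\bar G=\sum_m a_m$ & Effective weights and their sum\\
$\tau_m$, $h_m=\tau_m+1$, $H=\max_m h_m$ & Round-trip delay, lag, and largest lag\\
$T$, $B$, $P$ & Horizon, diameter, and path-length budget\\
$K$, $V_t$ & Number of registers and their span at step $t$\\
$\RR_K(T,P)$, $\Psi_K$ & Minimax regret and quantization cost\\ \hline
\end{tabular}
\end{table}

\section{Problem Statement}\label{sec:problem}

\subsection{Setting}

We fix one agent in the model of \cite{wzs} and omit its index. The agent has a set $\mathcal{W}$ of sources, possibly including itself, with weights $w_m>0$ that sum to one. At step $t$, it deploys a memory $\X_t\in\mathcal{X}$ and pays $\sum_m w_m f_{m,t}(\X_t)$, where $f_{m,t}$ is the retrieval cost on the current data of source $m$.

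Communication is as in DDAM-TOGD. The gradient $\g_{m,t}=\nabla f_{m,t}(\X_t)$ reaches the agent at the end of step $t+\tau_m$, where $\tau_m$ is twice the depth of $m$ in the routing tree. It can therefore first affect $\X_{t+h_m}$, where $h_m=\tau_m+1$ is the \emph{lag} of the source. Our results hold for arbitrary integers $\tau_m\ge0$. We set $\g_{m,t}=\mathbf{0}$ for $t\notin\{1,\dots,T\}$.

\subsection{Problem Definition}

The dynamic regret against comparators $\U_1,\dots,\U_T\in\mathcal{X}$ is
\begin{equation}
\text{D-Reg}(T)=\sum_{t=1}^T\sum_{m\in\mathcal{W}}w_m\big(f_{m,t}(\X_t)-f_{m,t}(\U_t)\big).
\end{equation}
We require the path-length $\sum_{t=2}^T\|\U_t-\U_{t-1}\|$ to be at most a known budget $P$. The static regret is the case $P=0$.

\begin{definition}\label{def:rule}
A \emph{$K$-register rule} is a deterministic rule that holds $K$ vectors, called registers, with arbitrary initial values. Writing $V_t$ for their span at step $t$, it satisfies
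\begin{equation}\label{eq:span}
\X_t\in V_t\cap\mathcal{X},\qquad V_{t+1}\subseteq V_t+\operatorname{span}\{\g_{m,t-\tau_m}:m\in\mathcal{W}\}.
\end{equation}
The coefficients of these linear combinations may be arbitrary functions of the problem parameters and of all costs whose gradients have arrived.
\end{definition}

Thus scalars are free, and only stored matrices are counted. Some structural restriction is needed, because one real number can encode any amount of information. Definition~\ref{def:rule} allows adaptive and source-dependent learning rates, momentum, optimism, scalar gating, batching, restarts, and projection onto a centered ball. It also includes every deterministic update of $K$ vectors and any number of scalars that commutes with orthogonal transformations. Indeed, the reflection in the span of the inputs fixes the inputs, and hence it fixes the outputs.

\subsection{Technical Assumptions}

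\begin{assumption}\label{as:dom}
The domain $\mathcal{X}\subset\mathbb{R}^d$ is the ball of diameter $B$ centered at the origin.
\end{assumption}

\begin{assumption}\label{as:cost}
Each $f_{m,t}$ is convex, and $\|\nabla f_{m,t}\|\le G_m$ on $\mathcal{X}$ for a constant $G_m>0$.
\end{assumption}

These are the assumptions of \cite{wzs}, specialized to a ball. We write $a_m=w_mG_m$ and $\bar G=\sum_m a_m$, and we call the list $(a_m,h_m)_{m\in\mathcal{W}}$ the \emph{delay profile}. The quantity of interest is
\begin{equation}
\RR_K(T,P)=\sup_{d}\ \inf_{K\text{-register rules}}\ \sup_{\text{costs, comparators}}\text{D-Reg}(T).
\end{equation}
Our upper bound is independent of $d$, and our lower bounds hold whenever $d\ge T+2K+2$.

\section{Conventional Protocols}\label{sec:conv}

\subsection{DDAM-TOGD}

DDAM-TOGD is the one-register rule
\begin{equation}\label{eq:togd}
\X_{t+1}=\Pi_{\mathcal{X}}[\X_t-\eta\GG_t],\qquad \GG_t=\sum_{m\in\mathcal{W}}w_m\g_{m,t-\tau_m}.
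\end{equation}
By \cite[Corollary 2]{wzs}, a learning rate chosen without knowledge of $P$ gives a regret bound whose leading term in $T$ is of order $(B+P)\sqrt{QT}$, where
\begin{equation}\label{eq:Q}
Q=\tfrac12a_{\max}\sum_m G_m+|\mathcal{W}|\,a_{\max}^2\sum_m\tau_m,\qquad a_{\max}=\max_m a_m.
\end{equation}
No lower bound is given there.

\subsection{Rules with Unlimited Memory}

Part of the regret is caused by the delays alone. The next bound adapts the single-delay bounds of \cite{wo,wan} to weighted sources. Let
\begin{equation}
\Psi_\infty=\sum_{m\in\mathcal{W}}a_m\sqrt{h_m}.
\end{equation}

\begin{proposition}\label{prop:free}
For every $K$ and every $T\ge2H(1+P/B)$, we have $\RR_K(T,P)\ge\frac18\Psi_\infty\sqrt{TB(B+P)}$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

\section{Distributed Dynamic Associative Memory with $K$ Registers}\label{sec:main}

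\subsection{Multi-Timescale DDAM-TOGD}

The \emph{quantization cost} of a delay profile is
\begin{equation}\label{eq:psi}
\Psi_K=\min_{\sigma_1,\dots,\sigma_K>0}\ \sum_{m\in\mathcal{W}}a_m\min_{j\le K}\frac12\Big(\sqrt{\sigma_j}+\frac{h_m}{\sqrt{\sigma_j}}\Big).
\end{equation}
A source contributes $a_m\sqrt{h_m}$ if some timescale $\sigma_j$ equals its lag, and more otherwise. Hence $\Psi_1\ge\Psi_2\ge\dots\ge\Psi_\infty$. Optimizing the timescales for a fixed assignment of sources gives
\begin{equation}\label{eq:part}
\Psi_K=\min_{\{\mathcal{C}_j\}}\sum_j\psi_j,\qquad
\psi_j=\Big(\sum_{m\in\mathcal{C}_j}a_m\Big)^{1/2}\Big(\sum_{m\in\mathcal{C}_j}a_mh_m\Big)^{1/2},
\end{equation}
where the minimum is over partitions of $\mathcal{W}$ into at most $K$ nonempty classes.

Fix an optimal partition. Let $\sigma_j\ge1$ be the $a$-weighted mean lag in $\mathcal{C}_j$, and number the classes so that $\sigma_1$ is smallest. Put $D=\sqrt{B^2+2BP}$ and
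\begin{equation}\label{eq:par}
\gamma_1=1,\quad\lambda_1=\frac{\bar G\sqrt{\sigma_1T}}{D},\qquad
\gamma_j=\frac1{\sigma_j},\quad\lambda_j=\frac{3\psi_j\sqrt T}{D}\quad(j\ge2).
\end{equation}
Starting from $\X_1=\Y^j_1=\mathbf{0}$, the proposed rule is
\begin{equation}\label{eq:alg}
\X_{t+1}=\Pi_{\mathcal{X}}\bigg[\frac{\sum_j\lambda_j\gamma_j\Y^j_t-\GG_t}{\sum_j\lambda_j\gamma_j}\bigg],\qquad
\Y^j_{t+1}=\Y^j_t+\gamma_j(\X_{t+1}-\Y^j_t).
\end{equation}
The first register is $\Y^1_t=\X_t$, and the others are moving averages of it. For $K=1$, the rule is DDAM-TOGD with $\eta=1/\lambda_1$.

\subsection{Regret Analysis}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:dom} and \ref{as:cost}, for all $T$ and $P$, the $K$-register rule \eqref{eq:alg} satisfies
\begin{equation}
\text{\rm D-Reg}(T)\le6\,\Psi_K\sqrt{TB(B+P)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}. The regret bound holds on any closed convex domain of diameter $B$ that contains the origin.
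\end{IEEEproof}

The main result is that no other use of $K$ registers does substantially better.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For every delay profile and every $K\ge1$, there is a $T_0$, bounded by a fixed polynomial in $H$ and $K$, such that
\begin{equation}
\RR_K(T,P)\ge\frac{c}{K^{7}}\,\Psi_K\sqrt{TB(B+P)}\qquad\text{for all }T\ge T_0(1+P/B).
\end{equation}
The bound holds already for linear costs that are fixed before the first step.
\end{theorem}

The proof is given in Sec.~\ref{sec:analysis}. Taking $K=1$ in the two theorems settles the case of a single matrix.

\begin{corollary}\label{cor:one}
For every delay profile and all $T\ge T_0(1+P/B)$,
\begin{equation}
\RR_1(T,P)=\Theta\bigg(\sqrt{TB(B+P)\,\bar G\sum_m w_mG_m(1+\tau_m)}\bigg),
\end{equation}
with absolute constants. DDAM-TOGD with $\eta=1/\lambda_1$ attains this order.
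\end{corollary}

The unweighted sum of delays in \eqref{eq:Q} can therefore be replaced by a weighted mean, and no one-register rule can improve the order further.

Theorem~\ref{th:lower} concerns the regret of one agent under the communication pattern of DDAM-TOGD. It does not cover randomized rules or coordinate-wise updates. Nor does it cover protocols that use relays or messages as extra storage, for instance by having a source echo old iterates.

\subsection{Design of Memory Size and Communication Trees}

The next corollary gives the worst-case price of limited storage.

\begin{corollary}\label{cor:price}
For every delay profile, $\RR_K(T,P)\le6H^{1/(4K)}\Psi_\infty\sqrt{TB(B+P)}$. Conversely, for every $K$ and every odd integer $\rho\ge3$, there is a path network with $H=\rho^K$ on which
\begin{equation}
\RR_K(T,P)\ge c'K^{-8}H^{1/(4K)}\,\RR_{K+1}(T,P)
\end{equation}
for all $T\ge T_0(1+P/B)$, where $c'>0$ is an absolute constant.
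\end{corollary}
\begin{IEEEproof}
Take $\sigma_j=H^{(2j-1)/(2K)}$ in \eqref{eq:psi}. Every lag is within a factor $H^{1/(2K)}$ of some $\sigma_j$, so $\Psi_K\le H^{1/(4K)}\Psi_\infty$. The converse is proved in Sec.~\ref{sec:path}.
\end{IEEEproof}

Thus $\mathcal{O}(\log H)$ registers match Proposition~\ref{prop:free} up to a constant. Conversely, suppose that $K$ registers are within a constant factor of any larger number, on all profiles with lags at most $H$. Either $H^{1/K}<3$, or we may apply Corollary~\ref{cor:price} with the largest odd $\rho\le H^{1/K}$. In both cases $H^{1/(4K)}=\mathcal{O}(K^8)$, which forces $K=\Omega(\log H/\log\log H)$.

Finally, $\Psi_K$ is nondecreasing in every lag. The shortest-path trees recommended in \cite{wzs} therefore minimize $\Psi_K$ for all $K$ at once.

\section{Theoretical Analysis}\label{sec:analysis}

This section proves Theorem~\ref{th:lower}. The adversary uses the nearby sources to make the agent follow a moving target. It tries to align successive moves of the target, so that the remote sources, which compare an old memory with the present target, see a large error. Each new direction is kept orthogonal to the registers, and so a register that retains recent moves can prevent the alignment at one timescale. The adversary therefore works at $K$ timescales simultaneously. One register is occupied by the target, and we show that the other $K-1$ cannot block all $K$ timescales.

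\subsection{Reduction and Choice of Timescales}

The first step is the usual splitting of the horizon into segments \cite{ader,wan}.

\begin{lemma}\label{lem:reduce}
Let $\mathcal{X}$ be the unit ball. Suppose that, for every $T\ge T_0$ and every $K$-register rule, there are linear costs and a fixed comparator giving regret at least $A\sqrt T$, with $f_{m,t}=0$ whenever $t+\tau_m>T$. Then, for every $B$, $P$, and $T\ge T_0(1+P/B)$, we have $\RR_K(T,P)\ge\frac A4\sqrt{TB(B+P)}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

We may therefore take $\mathcal{X}$ to be the unit ball and $P=0$. By scaling the costs, we also assume $\bar G=1$. Let $L$ be the power of two with $32(K+1)\le L<64(K+1)$, and set
\begin{equation}
R=\frac{\Psi_K}{L^2},\qquad\theta=\frac1{\sqrt L},\qquad u=\frac\theta8,\qquad\epsilon=\frac{u}{32L^2}.
\end{equation}
If $R<4L\Psi_\infty$, the theorem follows from Proposition~\ref{prop:free}. From now on, assume that
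\begin{equation}\label{eq:Rbig}
R\ge4L\Psi_\infty.
\end{equation}

\begin{lemma}\label{lem:scales}
There are powers of two $p_1,\dots,p_K\ge L^2$ such that the integers $s_1=\lceil R^2\rceil$ and $s_{j+1}=(2Lp_j)^2s_j$ satisfy $p_js_j\le2H$ and
\begin{equation}\label{eq:scales}
\sum_m a_m\min\{h_m,p_js_j\}\ge R\sqrt{s_j},\qquad j=1,\dots,K.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:scales}.
\end{IEEEproof}

Put $\delta_j=\frac12\sqrt{s_j/T}$. We first assume that $T$ is a multiple of $2(K+1)s_{K+1}$ and is large enough that
\begin{equation}\label{eq:Tbig}
(H+Ls_{K+1})\,\delta_K\le\epsilon.
\end{equation}

\subsection{Construction of the Costs}

\subsubsection{Schedule}
A \emph{level-$j$ stage} consists of $2s_j$ consecutive steps. A \emph{level-$1$ cell} is one level-$1$ stage. For $1\le j\le K$, a \emph{level-$(j+1)$ cell} is one level-$(j+1)$ stage followed by $s_{j+1}/s_j$ level-$j$ cells, of which it is the \emph{parent}. These children are divided into $4L^2p_j$ \emph{level-$j$ windows}, each made of $p_j$ consecutive cells.

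By induction, a level-$j$ cell lasts $2js_j$ steps. It contains $\sum_{i\le j}s_j/s_i\le2s_j/s_1$ stages. We tile the horizon with level-$(K+1)$ cells, so the number of level-$j$ cells is
\begin{equation}\label{eq:Nj}
N_j=\frac{T}{2(K+1)s_j}.
\end{equation}

\subsubsection{State of the adversary}
A unit vector is \emph{fresh} if it is orthogonal to $V_1$ and to all vectors introduced so far. By \eqref{eq:span}, it is then orthogonal to all memories deployed so far.

Choose unit vectors $\U,\kk_0\perp V_1$ with $\ip{\U}{\kk_0}=1/4$. The comparator is $\U$. The adversary maintains a subspace $S$, initially $V_1\oplus\mathbb{R}\kk_0$, and \emph{probes} $\ze_1,\dots,\ze_K$, initially fresh. At the end of every level-$j$ window, it replaces $\ze_j$ by a fresh vector. Write
\begin{equation}
Z=\operatorname{span}\{\U,\ze_1,\dots,\ze_K\},\qquad\q=\Pi_S\U,\qquad\z_j=\Pi_S\ze_j.
\end{equation}
We call $\q$ the \emph{target}. The values of $S$ and $\q$ after step $t$ are denoted by $S_t$ and $\q_t$. Step $t$ is \emph{accurate} if $\|\X_t-\q_{t-1}\|\le\epsilon\delta_1$.

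\subsubsection{Switches}
The subspace $S$ changes only at \emph{switches}, and there are none in level-$(K+1)$ stages. Consider a level-$j$ cell with $j\le K$. It is \emph{active} if $\|\z_j\|\le\theta$ when it begins. A level-$j$ switch occurs at the first accurate step $t$ in the first half of its level-$j$ stage. If there is no such step, the cell is \emph{missed}. The level-$j$ switch of an active cell is called a level-$j$ \emph{push}.

At a switch, let $V=V_t$, let $M$ be the restriction of $\Pi_Z\Pi_V$ to $Z$, and define
\begin{equation}\label{eq:key}
\bm\phi=\begin{cases}\delta_j\U+u\ze_j&\text{at a push,}\\ \delta_j\U&\text{otherwise,}\end{cases}
\qquad\y=(I-M)^{-1}\bm\phi,\qquad\kk=\y-\Pi_V\y+\bm\xi.
\end{equation}
Here $\bm\xi$ is a multiple of a fresh vector, chosen to make $\|\kk\|=1$. Lemma~\ref{lem:inv} shows that these definitions are valid. By construction, $\kk\perp V$ and $\Pi_Z\kk=\bm\phi$. The adversary sets $S_t=V\oplus\mathbb{R}\kk$.

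\subsubsection{Costs}
At the end of each step $t>\tau_m$, source $m$ delivers the gradient $\g_{m,t-\tau_m}$ of norm $G_m$ in the direction of $\Pi_{S_t}(\X_{t-\tau_m}-\U)$, or zero if this vector vanishes. The corresponding cost is $f_{m,t-\tau_m}(\X)=\ip{\g_{m,t-\tau_m}}{\X}$. Costs whose gradients would arrive after step $T$ are zero.

A cost has no influence on the rule before its delivery, so it may be defined at that moment. Since the rule is deterministic, the resulting sequence can be fixed in advance and produces the same run. Moreover, \eqref{eq:span} gives $V_t\subseteq S_{t-1}\cap S_t$ by induction.

\subsection{Regret Decomposition}

The regret against $\U$ is a sum of nonnegative terms:
\begin{equation}\label{eq:dec}
\mathtt{Reg}=\sum_m a_m\sum_{t=h_m}^T\pi_{m,t},\qquad\pi_{m,t}=\|\Pi_{S_t}(\X_{t-\tau_m}-\U)\|.
\end{equation}
To bound them, we use the following description of how the target moves.

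\begin{lemma}\label{lem:inv}
Every switch is well defined, and the following properties hold.
\begin{enumerate}
\item[(a)] At all times, $\|\q\|\ge1/4$ and $\|\z_j\|^2\le\theta^2+u^2$. A level-$j$ switch increases $\|\q\|^2=\ip{\q}{\U}$ by an amount in $[0,\delta_j^2]$.
\item[(b)] At a level-$j$ push, $\|\y\|\le2u$ and $\ip{\y}{\ze_j}\ge u/2$.
\item[(c)] When a level-$j$ window begins, $\z_j=\mathbf{0}$, and $\ze_j$ is orthogonal to the current target and to all earlier ones.
\item[(d)] Suppose that an interval contains $\nu$ switches, of which $\nu_i$ are level-$i$ pushes, and that $\ze_i$ is not replaced in it. The change $\De$ of the target over this interval satisfies
\[
|\ip{\De}{\ze_i}-\nu_i\delta_iu|\le\epsilon\delta_1\theta\sqrt{\nu(2+\nu_i)}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:inv}.
\end{IEEEproof}

\subsection{Bounding Individual Terms}

\subsubsection{Nearby sources}
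An agent that does not follow the target is penalized by the sources with small lags.

\begin{proposition}\label{prop:near}
If more than $T/L^2$ steps are inaccurate, then $\mathtt{Reg}\ge2^{-12}L^{-5}R\sqrt T$.
\end{proposition}
\begin{IEEEproof}
By Markov's inequality, the sources with $h_m\le4\Psi_\infty^2$ have total weight $\sum a_m\ge1/2$. Fix one of them. Suppose that step $t$ is inaccurate, that $t+\tau_m\le T$, and that no switch occurs in $[t,t+\tau_m]$. Then $\X_t\in S_{t-1}=S_{t+\tau_m}$, and so
\[
\pi_{m,t+\tau_m}=\|\X_t-\q_{t-1}\|>\epsilon\delta_1.
\]
There are at most $T/(2s_1)$ switches. By \eqref{eq:Rbig}, the last two conditions on $t$ exclude at most
\[
h_m\Big(\frac{T}{2s_1}+1\Big)\le\frac{4\Psi_\infty^2T}{R^2}\le\frac{T}{2L^2}
\]
steps. Hence $\mathtt{Reg}\ge\epsilon\delta_1T/(4L^2)\ge2^{-11}L^{-9/2}R\sqrt T$.
\end{IEEEproof}

In the rest of the proof, we assume that
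\begin{equation}\label{eq:acc}
\text{at most $T/L^2$ steps are inaccurate.}
\end{equation}

\subsubsection{An unblocked timescale}
The next lemma is where the limit of $K$ registers takes effect.

\begin{lemma}\label{lem:level}
Under \eqref{eq:acc}, there is a level $j\le K$ with at least $8N_j/L$ pushes.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:level}.
\end{IEEEproof}

\subsubsection{Remote sources}
The pushes in one window all move the target along the same probe. Sources with suitable lags are exposed to their combined effect.

\begin{proposition}\label{prop:far}
Assume \eqref{eq:acc}, and let $j$ be as in Lemma~\ref{lem:level}. Every source with $L^2s_j\le h_m\le p_j^2s_j$ satisfies
\[
\sum_t\pi_{m,t}\ge2^{-11}L^{-5}\sqrt T\;\frac{\min\{h_m,p_js_j\}}{\sqrt{s_j}}.
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:far}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
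Assume \eqref{eq:acc}. A source outside the range of Proposition~\ref{prop:far} has $\min\{h_m,p_js_j\}/\sqrt{s_j}\le L\sqrt{h_m}$. Combining \eqref{eq:dec}, \eqref{eq:scales}, and \eqref{eq:Rbig} therefore gives
\[
\mathtt{Reg}\ge2^{-11}L^{-5}\sqrt T\,(R-L\Psi_\infty)\ge2^{-12}L^{-7}\Psi_K\sqrt T.
\]
If \eqref{eq:acc} fails, Proposition~\ref{prop:near} gives the same bound.

For a general large $T$, we round down to a multiple of $2(K+1)s_{K+1}$ and use zero costs afterwards. This loses at most a factor $\sqrt2$. Since $s_{K+1}\le4L^2(p_Ks_K)^2\le16L^2H^2$, all conditions on $T$ hold beyond a threshold polynomial in $H$ and $K$. Lemma~\ref{lem:reduce} and the bound $L<128K$ complete the proof.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{One Local and One Remote Source}

Let $G_m=1$, $B=1$, and $P=0$. Suppose that the agent gives weight $\tau^{-1/2}$ to a source with delay $\tau\ge4$, and the remaining weight to its own data. The guarantee based on \eqref{eq:Q} is of order $\tau^{1/2}\sqrt T$. By Corollary~\ref{cor:one}, the best regret with one register is of order $\tau^{1/4}\sqrt T$. Since $\Psi_2\le1+\sqrt2$, two registers achieve $\mathcal{O}(\sqrt T)$ uniformly in $\tau$.

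\subsection{A Path with $K+1$ Sources}\label{sec:path}

Place the agent at one end of a path. For $i=0,\dots,K$, place a source at hop distance $(\rho^i-1)/2$, with $G_i=1$ and $w_i=w_0\rho^{-i/2}$, where $w_0$ normalizes the weights. Then $h_i=\rho^i$ and $\Psi_{K+1}=\Psi_\infty=(K+1)w_0$.

Any partition into at most $K$ classes puts two sources $i<i'$ together. By \eqref{eq:part},
\[
\Psi_K\ge\sqrt{a_ia_{i'}h_{i'}}=w_0\rho^{(i'-i)/4}\ge\frac{H^{1/(4K)}}{K+1}\,\Psi_{K+1}.
\]
Theorem~\ref{th:lower} for $K$ and Theorem~\ref{th:upper} for $K+1$ now give the converse in Corollary~\ref{cor:price}.

\subsection{Linear Attention and DeltaNet Costs}

The costs in our lower bounds are linear-attention costs with a scalar value. They can also be replaced by DeltaNet costs. On the unit ball, each nonzero cost has a unit direction $\e$ with $\pi=\ip{\e}{\X_t-\U}\in[0,2]$. Use instead
\[
f_{m,t}(\X)=\tfrac12(\ip{\X}{\e}-v)^2,\qquad v=\ip{\X_t}{\e}-2.
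\]
The gradient at $\X_t$ is $2\e$, so the construction applies unchanged. The regret of this term is $2\pi-\pi^2/2\ge\pi$, and the gradient norm is at most $4$ on $\mathcal{X}$. With $G_m=4$, Theorem~\ref{th:lower} therefore holds, with $c/4$ in place of $c$, for DeltaNet with keys of norm at most one and values in $[-3,3]$.

\section{Conclusion}\label{sec:concl}

For every fixed $K$, we have determined the minimax regret of a DDAM agent with $K$ registers up to a constant factor, for all weights and delays. Each register serves one timescale, and the best timescales quantize the delay profile. DDAM-TOGD is order-optimal for one register, while further registers can give gains that are polynomial in the delay.

We do not know whether the factor $K^7$ can be removed, or whether the $\log\log H$ gap in the number of required registers can be closed. It is also open whether randomized rules can do better against data fixed in advance.

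\appendices

\section{Proofs of Lemma~\ref{lem:reduce} and Proposition~\ref{prop:free}}\label{app:free}

For Lemma~\ref{lem:reduce}, take $J=\lfloor P/B\rfloor+1$ consecutive segments, each of length $\lfloor T/J\rfloor\ge\max\{T_0,T/(2J)\}$. Use zero costs on any remaining steps. At the start of a segment, all gradients in transit are zero, and the continuation of the rule is again a $K$-register rule. Apply the hypothesis on each segment, scaled to the ball of radius $B/2$. The comparators have path-length at most $(J-1)B\le P$. Since $J\ge(1+P/B)/2$, the total regret is at least
\[
J\cdot\frac{AB}2\sqrt{\frac T{2J}}\ge\frac A4\sqrt{TB(B+P)}.
\]

For Proposition~\ref{prop:free}, work on the unit ball and take orthonormal $\e_1,\dots,\e_T\perp V_1$. Let $\U=-T^{-1/2}\sum_t\e_t$. Use linear costs with
\[
\g_{m,t}=G_mh_m^{-1/2}(\e_t+\dots+\e_{t+\tau_m})\qquad\text{for }t\le T-\tau_m,
\]
and zero costs otherwise. All gradients received before step $t$ lie in the span of $\e_1,\dots,\e_{t-1}$, so $\ip{\g_{m,t}}{\X_t}=0$. For $T\ge2H$, the regret is $\sum_ma_m(T-\tau_m)\sqrt{h_m/T}\ge\frac12\Psi_\infty\sqrt T$. Now apply Lemma~\ref{lem:reduce}.

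\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Continue \eqref{eq:alg} up to step $T'=T+H-1$, and put $\U_t=\U_T$ for $t>T$. Following the decomposition in \cite{wzs}, convexity gives
\begin{equation}\label{eq:updec}
\text{D-Reg}(T)\le\underbrace{\sum_{t\le T'}\ip{\GG_t}{\X_{t+1}-\U_t}}_{\mathtt{Reg}^\star}
+\underbrace{\sum_ma_m\sum_{t\le T}\|\X_{t+h_m}-\X_t\|}_{\mathtt{Drift}_{\X}}
+\underbrace{\sum_ma_m\sum_{t\le T}\|\U_{t+\tau_m}-\U_t\|}_{\mathtt{Drift}_{\U}}.
\end{equation}
Let $E_j=\gamma_j\sum_{t\le T'}\|\X_{t+1}-\Y^j_t\|^2$. We will use the identities
\[
\psi_j=\sum_{m\in\mathcal{C}_j}a_m\sqrt{\sigma_j}=\sum_{m\in\mathcal{C}_j}a_mh_m/\sqrt{\sigma_j}.
\]

\emph{Bounding $\mathtt{Reg}^\star$.}
The point $\X_{t+1}$ minimizes $\ip{\GG_t}{\X}+\frac12\sum_j\lambda_j\gamma_j\|\X-\Y^j_t\|^2$ over $\mathcal{X}$. Its optimality condition says that, for every $\U\in\mathcal{X}$,
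\begin{equation}\label{eq:opt}
\ip{\GG_t}{\X_{t+1}-\U}\le\sum_j\frac{\lambda_j\gamma_j}2\big(\|\Y^j_t-\U\|^2-\|\X_{t+1}-\U\|^2-\|\X_{t+1}-\Y^j_t\|^2\big).
\end{equation}
By convexity of the squared norm,
\[
\gamma_j\big(\|\Y^j_t-\U\|^2-\|\X_{t+1}-\U\|^2\big)\le\|\Y^j_t-\U\|^2-\|\Y^j_{t+1}-\U\|^2.
\]
Take $\U=\U_t$ and sum over $t$. Since $\Y^j_t\in\mathcal{X}$, the right side of the last inequality sums to at most $B^2+2BP=D^2$. Hence
\begin{equation}\label{eq:star}
\mathtt{Reg}^\star\le\sum_j\frac{\lambda_j}2(D^2-E_j).
\end{equation}

\emph{Bounding $\mathtt{Drift}_{\X}$ on $\mathcal{C}_j$ for $j\ge2$.}
Put $\e_t=\X_t-\Y^j_{t-1}$, with $\Y^j_0=\mathbf{0}$. Then $\sum_{t\le T'+1}\|\e_t\|^2=\sigma_jE_j$ and
\[
\X_{t+h}-\X_t=\e_{t+h}-\e_t+\sigma_j^{-1}(\e_t+\dots+\e_{t+h-1}).
\]
By Cauchy--Schwarz, $\sum_{t\le T}\|\X_{t+h}-\X_t\|\le(2+h/\sigma_j)\sqrt{T\sigma_jE_j}$ for $h\le H$. The class thus contributes at most
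\begin{equation}\label{eq:cj}
3\psi_j\sqrt{TE_j}\le\frac{\lambda_j}2E_j+\frac32\psi_jD\sqrt T.
\end{equation}

\emph{Bounding $\mathtt{Drift}_{\X}$ on $\mathcal{C}_1$.}
Take $\U=\X_t$ in \eqref{eq:opt}. The term $j=1$ equals $-\lambda_1\|\X_{t+1}-\X_t\|^2$. Each other term is at most
\[
\tfrac12\lambda_j\gamma_j\big(\|\Y^j_t-\X_t\|^2-\|\Y^j_{t+1}-\X_{t+1}\|^2\big),
\]
whose sum over $t$ is nonpositive. Also, $\sum_t\|\GG_t\|^2\le\bar G\sum_t\|\GG_t\|\le\bar G^2T$. It follows that $\lambda_1E_1\le\bar G\sqrt{TE_1}$, that is, $\sqrt{E_1}\le D/\sqrt{\sigma_1}$. The class contributes at most
\begin{equation}\label{eq:c1}
\sum_{m\in\mathcal{C}_1}a_mh_m\sqrt{TE_1}\le\psi_1D\sqrt T.
\end{equation}

\emph{Bounding $\mathtt{Drift}_{\U}$.}
As in \cite{wan}, we use $\sum_{t\le T}\|\U_{t+\tau}-\U_t\|\le\min\{\tau P,TB\}\le\sqrt{\tau TBP}$. This gives $\mathtt{Drift}_{\U}\le\Psi_\infty\sqrt{TBP}$.

Insert these bounds in \eqref{eq:updec}. Since $\bar G\sqrt{\sigma_1}\le\sum_j\psi_j=\Psi_K$, we obtain
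\[
\text{D-Reg}(T)\le\tfrac72\Psi_KD\sqrt T+\Psi_\infty\sqrt{TBP}\le6\Psi_K\sqrt{TB(B+P)}.
\]

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

Let $\Phi(\ell)=\sum_ma_m\min\{h_m,\ell\}$. Given $s_j$, let $p_j$ be the least power of two with $\Phi(p_js_j)\ge R\sqrt{s_j}$, if there is one. Since $\Phi(\ell)\le\Psi_\infty\sqrt\ell$, assumption \eqref{eq:Rbig} gives $p_j\ge16L^2$. The function $\Phi$ is constant beyond $H$ and satisfies $\Phi(2\ell)\le2\Phi(\ell)$. Minimality therefore gives $p_js_j\le2H$ and
\begin{equation}\label{eq:minimal}
\Phi(p_js_j)<2R\sqrt{s_j}.
\end{equation}

Suppose that the recursion first fails at some $j\le K$. Put $p_j=\infty$, so that \eqref{eq:minimal} holds for this index too. For a lag $h$, let $i\le j$ be the least index with $h\le p_is_i$. If $i>1$, then
\[
\sqrt{s_i}=2Lp_{i-1}\sqrt{s_{i-1}}=2L\min\{h,p_{i-1}s_{i-1}\}/\sqrt{s_{i-1}}.
\]
Hence, in every case,
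\[
\frac12\Big(\sqrt{s_i}+\frac h{\sqrt{s_i}}\Big)\le\frac{\sqrt{s_1}}2+L\sum_{l\le j}\frac{\min\{h,p_ls_l\}}{\sqrt{s_l}}.
\]
Use $s_1,\dots,s_j$ as the timescales in \eqref{eq:psi}. By \eqref{eq:minimal} and $\sqrt{s_1}\le2R$, we get $\Psi_K\le R+2KLR<L^2R=\Psi_K$, a contradiction.

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

Consider a well-defined level-$j$ switch, and mark the new values with a prime. Since $V\subseteq S$, $\kk\perp V$, and $\Pi_Z\kk=\bm\phi$, we have
\begin{equation}\label{eq:rec}
\q'=\Pi_V\q+\delta_j\kk,\qquad\z_i'=\Pi_V\z_i+\ip{\bm\phi}{\ze_i}\kk.
\end{equation}
Let $\oo=\q-\Pi_V\q$ and $\oo_i=\z_i-\Pi_V\z_i$ be the discarded components. The step is accurate and $\X_t\in V$, so $\|\oo\|\le\epsilon\delta_1$. By orthogonality,
\begin{equation}\label{eq:energy}
\|\q'\|^2=\|\q\|^2-\|\oo\|^2+\delta_j^2,\qquad
\|\z_i'\|^2=\|\z_i\|^2-\|\oo_i\|^2+\ip{\bm\phi}{\ze_i}^2.
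\end{equation}
The norm of $\z_i$ can increase only at a level-$i$ push, just before which it is at most $\theta$. Together with $\|\q_0\|=1/4$, this proves (a).

We next check, by induction, that each switch is well defined. Just before it, (a) and \eqref{eq:Nj} give
\[
\|\q\|^2\le\frac1{16}+\sum_{i\le K}N_i\delta_i^2\le\frac3{16},\qquad\sum_i\|\z_i\|^2\le\frac{2K}L\le\frac1{16}.
\]
The vectors $\U,\ze_1,\dots,\ze_K$ are orthonormal and $V\subseteq S$. Hence $M$ is positive semidefinite with trace at most $1/4$. By \eqref{eq:Tbig}, $\delta_j\le u/2$, so $\|\bm\phi\|\le3u/2$. Therefore $\y$ exists, with
\[
\|\y\|\le\tfrac43\|\bm\phi\|\le2u<1,\qquad\|\y-\bm\phi\|=\|M\y\|\le u/2.
\]
In particular $\|\y-\Pi_V\y\|<1$, so $\bm\xi$ exists. The same bounds prove (b).

A new probe $\ze_j$ is orthogonal to $S$ and to all earlier targets. By \eqref{eq:rec}, $\z_j$ stays zero until the next level-$j$ push. During this time, $\ip{\q}{\ze_j}=\ip{\q}{\z_j}=0$. This proves (c).

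For (d), note that $\oo$ lies in $S$ and is orthogonal to $V$, so $\ip{\oo}{\ze_i}=\ip{\oo}{\oo_i}$. Hence
\[
\ip{\q'-\q}{\ze_i}=\delta_j\ip{\bm\phi}{\ze_i}-\ip{\oo}{\oo_i}.
\]
Over the interval, the first terms sum to $\nu_i\delta_iu$. Telescoping \eqref{eq:energy} gives $\sum\|\oo_i\|^2\le\theta^2(2+\nu_i)$, and we have $\sum\|\oo\|^2\le\nu\epsilon^2\delta_1^2$. Cauchy--Schwarz completes the proof.

\section{Proof of Lemma~\ref{lem:level}}\label{app:level}

We count the directions that survive in the registers for the duration of a cell. We then separate surviving from decaying directions by comparing volumes, a technique familiar from proofs of the multiplicative ergodic theorem \cite{rag}.

\emph{Step 1: Two consecutive levels retain equally many directions.}
For a cell $\mathcal{I}$, let $A_{\mathcal{I}}$ be the product of the projections $\Pi_V$ over all switches in $\mathcal{I}$, with later ones on the left. The empty product is the identity. Let $r(\mathcal{I})$ be the number of singular values of $A_{\mathcal{I}}$ that exceed $1/2$. This count has three properties.
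\begin{itemize}
\item If $\mathcal{I}\subseteq\mathcal{I}'$, then $r(\mathcal{I}')\le r(\mathcal{I})$, because multiplication by contractions cannot increase singular values.
\item If $\mathcal{I}$ contains a switch, then $r(\mathcal{I})\le K$, because $\dim V\le K$.
\item If $\mathcal{I}$ has level $K+1$, then $r(\mathcal{I})\ge1$. To see this, let $\q$ and $\q'$ be the targets at its beginning and end. By \eqref{eq:rec} and \eqref{eq:Tbig}, $\|\q'-A_{\mathcal{I}}\q\|\le Ls_{K+1}\delta_K\le\epsilon<1/8$. Since $\|\q'\|\ge\|\q\|\ge1/4$, we get $\|A_{\mathcal{I}}\q\|>\|\q\|/2$.
\end{itemize}

Call a cell $\mathcal{I}$ with parent $\mathcal{I}'$ \emph{tied} if $r(\mathcal{I})=r(\mathcal{I}')\le K$. A level-$1$ cell that is not missed, together with its $K$ ancestors, gives $K+1$ nonincreasing values in $\{1,\dots,K\}$. It is therefore contained in a tied cell.

A missed level-$j$ cell contains at least $s_j$ inaccurate steps. By \eqref{eq:acc}, the number of missed level-$j$ cells is at most
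\begin{equation}\label{eq:missed}
\frac T{L^2s_j}\le\frac{N_j}{16L}.
\end{equation}
In particular, at least half of the level-$1$ cells lie in tied cells. All cells of a given level contain equally many level-$1$ cells. Hence some level $j\le K$ has at least $N_j/(2K)\ge16N_j/L$ tied cells. Fix this $j$.

\emph{Step 2: Surviving and decaying directions.}
Fix a level-$(j+1)$ cell $\mathcal{I}'$ with $r=r(\mathcal{I}')\le K$. Write $A_{\mathcal{I}'}=A_n\cdots A_1A_0$, where $A_0$ comes from its own stage and $A_l$ from its $l$-th child. Let $F$ be the span of its top $r$ right singular vectors, and put $F_l=A_l\cdots A_0F$. Each $F_l$ has dimension $r$.

Let $e^{-\beta_l/2}\in(0,1]$ be the factor by which $A_l$ multiplies $r$-dimensional volume on $F_{l-1}$. The product of these factors is at least $2^{-r}$, so
\begin{equation}\label{eq:beta}
\sum_{l=1}^n\beta_l\le2r\ln2\le2K.
\end{equation}

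By \eqref{eq:rec}, child $l$ maps $\z_j$ to $C_l(\z_j,\alpha)=A_l\z_j+\alpha\mathbf{c}_l$. Here $\alpha=u$ if the child has a level-$j$ push, and $\alpha=0$ otherwise. The vector $\mathbf{c}_l$ is the vector $\kk$ of its level-$j$ switch after the later projections in the child, or zero if the child is missed. Since $\kk$ is a unit vector orthogonal to $V$, the linear map $C_l:\mathbb{R}^d\oplus\mathbb{R}\to\mathbb{R}^d$ is a contraction. We claim that, for all $\z\perp F_{l-1}$ and all $\alpha\in\mathbb{R}$,
\begin{align}
\|\Pi_{F_l}C_l(\z,\alpha)\|^2&\le\beta_l(\|\z\|^2+\alpha^2),\label{eq:leak}\\
\|(I-\Pi_{F_l})A_l\z\|&\le\tfrac12e^{\beta_l/2}\|\z\|\qquad\text{if child $l$ is tied}.\label{eq:decay}
\end{align}

For \eqref{eq:leak}, the map $\Pi_{F_l}C_l$ is a contraction of rank at most $r$, so its squared Frobenius norm is at most $r$. Let $\kappa_1,\dots,\kappa_r$ be the singular values of its restriction to $F_{l-1}\oplus\{0\}$, where it agrees with $A_l$. Then $\sum_i\kappa_i^2\ge\sum_i(1+\ln\kappa_i^2)=r-\beta_l$. This leaves at most $\beta_l$ for the orthogonal complement.

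For \eqref{eq:decay}, take $\|\z\|=1$. On $F_{l-1}\oplus\mathbb{R}\z$, the map $A_l$ multiplies $(r+1)$-dimensional volume by $e^{-\beta_l/2}\|(I-\Pi_{F_l})A_l\z\|$. This is at most the product of the $r+1$ largest singular values of $A_l$, which is at most $1/2$ for a tied child.

\emph{Step 3: Most tied cells are followed by active cells.}
Call a level-$j$ window of $\mathcal{I}'$ \emph{calm} if its cells satisfy $\sum\beta_l\le1/(256p_j)$. By \eqref{eq:beta}, at most $512Kp_j$ of the $4L^2p_j$ windows are not calm. This is a fraction of at most $4/L$.

Consider a calm window, and let $\z^{(l)}$ be the value of $\z_j$ after child $l$, before any replacement of the probe. The window starts with $\z_j=\mathbf{0}$. Split the value before child $l$ into its components along and orthogonal to $F_{l-1}$. By \eqref{eq:leak} and Lemma~\ref{lem:inv}(a), the norm of the surviving component grows by at most $2\theta\sqrt{\beta_l}$ in that child. By Cauchy--Schwarz over the $p_j$ cells,
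\[
\|\Pi_{F_l}\z^{(l)}\|\le2\theta\sqrt{p_j\cdot\frac1{256p_j}}=\frac\theta8
\]
throughout the window. If child $l$ is tied, then \eqref{eq:decay} also gives
\[
\|(I-\Pi_{F_l})\z^{(l)}\|\le\tfrac12e^{1/512}\cdot\tfrac98\theta+u\le\tfrac34\theta.
\]
Thus $\|\z^{(l)}\|\le\theta$, and the next level-$j$ cell is active. This remains true if that cell begins a new window, by Lemma~\ref{lem:inv}(c).

At least $16N_j/L-4N_j/L$ tied cells lie in calm windows, and at most one of them has no successor. Removing the missed cells by \eqref{eq:missed}, and using $N_j\ge L$, we are left with at least $8N_j/L$ level-$j$ pushes.

\section{Proof of Proposition~\ref{prop:far}}\label{app:far}

Put $\mu=\min\{h_m/s_j,p_j\}$. The assumptions give $\mu\ge L^2$ and $\sqrt{h_m/s_j}\le\mu$.

\emph{Step 1: Selecting the steps.}
Let $b$ be the largest power of two not exceeding $\mu/L$. Then $L$ divides $b$, and $b$ divides $p_j$. Split every level-$j$ window into groups of $b$ consecutive cells. A group lasts $2js_jb\le h_m/16\le\tau_m$ steps.

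Discard the first $b/L$ level-$j$ pushes of each group, or all of them if there are fewer. By Lemma~\ref{lem:level}, at least $7N_j/L$ pushes remain. The second halves of their stages contain at least $7N_js_j/L\ge2T/L^2$ steps $t$.

For each such $t$, let $t'=t-\tau_m$. This step precedes the group of $t$. Since $\tau_m<s_{j+1}$, it lies in the same parent cell, after the first half of the parent's own stage. By \eqref{eq:acc}, $t'$ is accurate for at least $T/L^2$ of these steps $t$. Fix one of them, and let $t^*$ be the step of the push in its stage. Thus $t'<t^*<t$ and $S_t=S_{t^*}$. Put
\[
\De=\q_{t^*-1}-\q_{t'-1}.
\]

\emph{Step 2: The displacement of the target.}
We bound the coordinates of $\De$ in the basis $\U,\ze_1,\dots,\ze_K$ of $Z$ that is in use at step $t^*$. The interval $[t',t^*-1]$ contains at most $h_m/(2s_1)+2\le h_m/s_1$ switches, none of level above $j$. Similarly, it contains at most $h_m/s_j$ level-$j$ switches.
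\begin{itemize}
\item For $i<j$, the probe $\ze_i$ was replaced at the end of the preceding level-$j$ cell, and no switch has occurred since. Hence $\ip{\De}{\ze_i}=0$.

\item For $i>j$, the probe is neither replaced nor pushed in the interval. Lemma~\ref{lem:inv}(d) and the identity $\delta_1^2/s_1=\delta_j^2/s_j$ give
\[
\sum_{i>j}\ip{\De}{\ze_i}^2\le2K\theta^2\epsilon^2\delta_j^2\,\frac{h_m}{s_j}\le(\epsilon\delta_j\mu)^2.
\]

\item By Lemma~\ref{lem:inv}(a) and \eqref{eq:Tbig}, $0\le\ip{\De}{\U}\le H\delta_j^2\le\epsilon\delta_j\mu$.

\item For $\ze_j$, Lemma~\ref{lem:inv}(c) lets us restrict the interval to the current level-$j$ window. This part contains at most $2\mu s_j/s_1$ switches. Its number $\nu_j$ of level-$j$ pushes satisfies $\mu/(2L^2)\le b/L\le\nu_j\le\mu$, because it includes the discarded pushes of the group. By Lemma~\ref{lem:inv}(d),
\[
|\ip{\De}{\ze_j}-\nu_j\delta_ju|\le\epsilon\theta\delta_j\sqrt{2\mu(2+\mu)}\le\epsilon\delta_j\mu.
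\]
\end{itemize}
Together, these bounds give $\|\Pi_Z\De-\nu_j\delta_ju\ze_j\|\le2\epsilon\delta_j\mu$. Let $V,\y,\kk,\bm\xi$ be as in \eqref{eq:key} at step $t^*$. Since $\y\in Z$, Lemma~\ref{lem:inv}(b) yields
\begin{equation}\label{eq:yD}
\ip{\y}{\De}\ge\frac{u^2\delta_j\mu}{4L^2}-4u\epsilon\delta_j\mu=\frac{u^2\delta_j\mu}{8L^2}.
\end{equation}

\emph{Step 3: From displacement to regret.}
The vector $\mathbf{v}=\y+\bm\xi=\kk+\Pi_V\y$ lies in $S_t$ and has norm at most $2$. Its two representations and the freshness of $\bm\xi$ give
\[
\ip{\mathbf{v}}{\X_{t'}}=\ip{\y}{\X_{t'}},\qquad\ip{\mathbf{v}}{\U}=\delta_j+\ip{\y}{\Pi_V\U}.
\]
Both $t^*$ and $t'$ are accurate. Hence $\Pi_V\U=\Pi_V\q_{t^*-1}$ is within $\epsilon\delta_1$ of $\q_{t^*-1}$, and $\X_{t'}$ is within $\epsilon\delta_1$ of $\q_{t'-1}$. Therefore
\[
2\pi_{m,t}\ge\ip{\mathbf{v}}{\U-\X_{t'}}\ge\delta_j+\ip{\y}{\De}-4u\epsilon\delta_1\ge\ip{\y}{\De}.
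\]
Sum over the selected steps, of which there are at least $T/L^2$. Using \eqref{eq:yD}, $u^2=1/(64L)$, and $\delta_j=\frac12\sqrt{s_j/T}$, we obtain
\[
\sum_t\pi_{m,t}\ge\frac T{L^2}\cdot\frac{u^2\delta_j\mu}{16L^2}=2^{-11}L^{-5}\mu\sqrt{s_jT},
\]
which is the claimed bound.

\end{document}
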